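\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{Definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Swarm Size under Anisotropic Fading Attractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient laws with short-range repulsion and long-range attraction keep a connected swarm together even when the attraction fades. Chen proved this for Euclidean distances, and showed that an equilibrium of $N$ agents has size at most $N-1$ times the range of repulsion. We determine how far this linear bound extends to other norms on $\R^n$, assumed to be $C^2$ with positively curved unit spheres. Trajectories stay bounded for all such norms. The largest diameter of an equilibrium, over all connected graphs and all interactions with unit range of repulsion, falls into one of three regimes. It is linear in $N$ if $n$ independent hyperplanes admit norm-one projections. It is superlinear but $O(N^{n-1})$ if this fails and the space has a monotone basis. Otherwise it is exponential. For $n\ge3$, the last regime contains norms arbitrarily close to the Euclidean one. In that regime, for suitable edge-dependent interactions, all global minimizers are exponentially large, and formations of unit size can expand to exponential size. If no hyperplane admits a norm-one projection, exponentially large local minimizers occur even for identical agents, with all-to-all coupling and one suitably chosen interaction function independent of $N$.
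\end{abstract}

\section{Introduction}
Descending a sum of pair potentials is one of the simplest ways to hold a group of mobile agents together. Each agent needs only the relative positions of its neighbors, and the potential decreases along the motion. Two basic questions about such a law are whether its trajectories stay bounded, and how large the final formation can be. We study them when distance is measured in a norm that need not be Euclidean, as is natural when the sensing range or the desired spacing depends on direction.

\vspace{3pt}\noindent{\bf Model}.
Let $X=(\R^n,\|\cdot\|)$, with $n\ge2$, and put $F(z):=\frac12\|z\|^2$. We assume throughout that the norm is {\bf regular}: away from the origin, $F$ is $C^2$ and has a positive definite Hessian. Let $J:=\nabla F$. Take a connected undirected graph $G=(V,E)$ on $V=\{1,\ldots,N\}$, and write $V_i$ for the set of neighbors of $i$. The agents $x_1,\ldots,x_N\in X$ obey
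\begin{equation}\label{model}
\dot x_i=\sum_{j\in V_i}g_{ij}(d_{ij})\,J(x_j-x_i),\qquad d_{ij}:=\|x_j-x_i\|,
\end{equation}
where $g_{ij}=g_{ji}$. This is the gradient flow of
\begin{equation}\label{potential}
\Psi(x_1,\ldots,x_N):=\sum_{(i,j)\in E}\int_1^{d_{ij}}s\,g_{ij}(s)\,ds .
\end{equation}
For the Euclidean norm, $J$ is the identity and~\eqref{model} is the system of Chen~\cite{Chen}.

\vspace{3pt}
The Euclidean case has been studied from several sides. Gazi and Passino~\cite{GP} bounded the size of a swarm with nonfading attraction. Balagu\'e, Carrillo and Yao~\cite{BCY} obtained bounds uniform in $N$ for identical particles with mild repulsion and slowly decaying attraction. Chen~\cite{Chen} allowed any connected graph and any rate of decay. He proved that trajectories are bounded, and that neighbors in an equilibrium are at most $N-1$ apart if all interactions are attractive from distance $1$ on. His argument bounds the diameter by $N-1$ as well: the two sides of a wide empty slab would be pulled toward each other. Ca\~nizo and Patacchini~\cite[Theorem~4.1]{CP} use such gaps to obtain a linear bound for ground states of identical particles. Pair potentials built on general norms have been considered in the plane, in connection with crystallization~\cite{BF}.

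The slab argument depends on the direction of the forces, so it does not pass to an equivalent norm. We show that its conclusion does not pass either. We characterize the regular norms for which the size of equilibria has a linear bound, and those for which it has a polynomial bound. For all other regular norms we prove an exponential lower bound, together with an exponential upper bound. In dimension three and higher, an arbitrarily small change of the Euclidean norm can thus turn Chen's bound $N-1$ into $e^{\Theta(N)}$, although the system remains a reciprocal gradient flow. We know of no earlier superlinear lower bound for this class of systems.

The dividing lines are classical properties of normed spaces. By Kakutani's theorem~\cite{Kakutani}, a space of dimension at least three is Euclidean if all its hyperplanes admit norm-one projections. Bohnenblust~\cite{Bohnenblust} found spaces in which no hyperplane does. Bosznay and Garay~\cite{BG} showed that this is the generic situation, and Kobos~\cite{Kobos} gave quantitative examples. Our constructions start from the fact that a weighted barycenter in a normed space can lie outside the convex hull of its anchors. Such barycenters are minimal points in the sense of Beauzamy and Maurey~\cite{BM}. We show that in a space without a monotone basis, a fixed number of additional agents, held only by attraction, can double the scale of a formation, and that this can be repeated indefinitely around one small core.

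Section~II gives the definitions, proves a general upper bound, and states the main results. Section~III is purely geometric and constructs large frameworks out of short bars and long cables. Section~IV proves the remaining upper bounds and converts the geometric constructions into swarms. Section~V concludes. Two Appendices contain the proofs of a rigidity lemma and of the existence of norms in each regime.

\section{Backgrounds and Main Theorems}
We first fix the terminology, and then state the results.

\subsection{Backgrounds and notations}
We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and norm, and $|A|$ for the size of a finite set $A$. The map $J$ is odd and homogeneous of degree one, and
\begin{equation}\label{J1}
\ip{Jz}{z}=\|z\|^2,\qquad |\ip{Jz}{w}|\le\|z\|\,\|w\|.
\end{equation}
The Hessian of $F$ is homogeneous of degree zero, so there are $\mu,\Lambda>0$ with
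\begin{equation}\label{J2}
\ip{Jz-Jw}{z-w}\ge\mu|z-w|^2,\qquad |Jz-Jw|\le\Lambda|z-w|.
\end{equation}
In particular, $F$ is strictly convex and $J$ is a homeomorphism of $\R^n$.

A {\bf configuration} is a tuple $p=(x_1,\ldots,x_N)$, and its diameter is $\phi(p):=\max_{i,j}\|x_i-x_j\|$. The state space $P_G$ consists of the configurations in which no two neighbors coincide. A pair $(G,p)$ with $p\in P_G$ is a {\bf framework}. We denote by $\Gamma$ the Lie group of affine isometries of $X$. It acts on configurations and preserves $\Psi$.

We use the interactions of~\cite{Chen}, with the range of repulsion normalized to $1$.

\begin{Definition}[Attraction/repulsion functions]
A $C^1$ function $g:(0,\infty)\to\R$ is an {\bf attraction/repulsion function} if
\begin{enumerate}
\item both $d\,g(d)$ and $\int_d^1s\,g(s)\,ds$ tend to $-\infty$ as $d\to0$;
\item $g>0$ on $[1,\infty)$, and $d\,g(d)\to0$ as $d\to\infty$.
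\end{enumerate}
\end{Definition}

All $g_{ij}$ are of this kind. The quantity we study is
\[
D(N):=\sup\{\phi(p)\mid p\text{ is an equilibrium of~\eqref{model}}\},
\]
where the norm is fixed and the supremum also runs over all connected graphs on $N$ vertices and all choices of the $g_{ij}$.

\begin{Definition}[Contractive hyperplanes]
Let $Y$ be a linear subspace of $X$. A linear hyperplane $H$ of $Y$ is {\bf contractive in $Y$}, with {\bf direction} $u\in Y\setminus H$, if $\|h+tu\|\ge\|h\|$ for all $h\in H$ and $t\in\R$. The space $X$ has a {\bf monotone basis} if there are subspaces $\{0\}=X_0\subset X_1\subset\cdots\subset X_n=X$ such that each $X_{k-1}$ is a contractive hyperplane in $X_k$.
\end{Definition}

Thus $H$ is contractive when the projection onto $H$ along $u$ does not increase norms. By convexity, this is equivalent to
\begin{equation}\label{contractive}
\ip{Jh}{u}=0\qquad\text{for all }h\in H.
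\end{equation}
By~\eqref{J1}, a nonzero $u$ satisfying~\eqref{contractive} cannot lie in $H$. It follows that every line is contractive in every plane containing it. When $Y$ is not mentioned, we mean $Y=X$.

\subsection{Preliminaries and the main results}
The qualitative part of Chen's theorem holds for every regular norm. His proof uses dilute partitions, whose clusters are far apart compared with their sizes. We select a partition of this kind by maximizing a function, a device due to Graf~\cite{Graf} in many-body scattering.

\begin{pro}\label{upper}
There are $\kappa,M>0$, depending only on the norm, such that $D(N)\le2\kappa M^{N/2}$. Every trajectory of~\eqref{model} exists for all $t\ge0$ and converges to the set of equilibria. If its centroid is at the origin, then $|p(t)|^2\le|p(0)|^2+M^N$.
\end{pro}

\begin{proof}
Choose $\kappa\ge1$ with $\kappa^{-1}|z|\le\|z\|\le\kappa|z|$, and let $M:=25\kappa^4+2$. Write $\bar x_A$ for the centroid of the agents in $A\subset V$. For a partition $\sigma$ of $V$, put
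\[
R_\sigma(p):=\sum_{A\in\sigma}\bigl(|A|\,|\bar x_A|^2+M^{|A|}\bigr),\qquad R(p):=\max_\sigma R_\sigma(p).
\]
Then $|p|^2\le R(p)\le|p|^2+M^N$. Let $\sigma$ attain the maximum at $p$. Splitting a cluster $A$ into singletons cannot increase $R_\sigma$, so
\begin{equation}\label{split}
\sum_{i\in A}|x_i-\bar x_A|^2\le M^{|A|}.
\end{equation}
Merging two clusters $A,B$ of sizes $a\ge b$ cannot increase it either, so
\[
\frac{ab}{a+b}\,|\bar x_A-\bar x_B|^2\ge M^{a+b}-M^a-M^b\ge b(M-2)M^a .
\]
Hence $\|\bar x_A-\bar x_B\|\ge5\kappa M^{a/2}$. For $i\in A$ and $j\in B$, inequality~\eqref{split} gives $x_i-x_j=\bar x_A-\bar x_B+r$ with $\|r\|\le2\kappa M^{a/2}$. Therefore $d_{ij}>\max\{1,\|r\|\}$, and by~\eqref{J1},
\[
\ip{J(x_i-x_j)}{\bar x_A-\bar x_B}\ge d_{ij}(d_{ij}-\|r\|)>0 .
\]
If $A(i)$ is the cluster of $i$, we obtain at $p$
\[
\frac{d}{dt}R_\sigma=-2\sum_{(i,j)\in E}g_{ij}(d_{ij})\ip{J(x_i-x_j)}{\bar x_{A(i)}-\bar x_{A(j)}}\le0 .
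\]
As $G$ is connected, the inequality is strict unless $\sigma=\{V\}$. So $\sigma=\{V\}$ at an equilibrium, and~\eqref{split} bounds $D(N)$.

Along a trajectory, the right derivative of $R$ is the largest of the derivatives of the maximizing $R_\sigma$. Thus $R$ is nonincreasing, which gives the bound on $|p(t)|$. Each term of~\eqref{potential} is bounded below and tends to $+\infty$ at a collision, so neighbors stay a positive distance apart, uniformly in time. The trajectory is therefore precompact in $P_G$, and LaSalle's principle applies.
\end{proof}

Our main theorem says exactly when this exponential bound can be improved. In the next three theorems, the constants $c>1$, $K$ and $\Delta$ depend only on the regular norm.

\begin{theorem}\label{main}
Let $X$ be $\R^n$ with a regular norm, $n\ge2$.
\begin{enumerate}
\item If $X$ has $n$ contractive hyperplanes with intersection $\{0\}$, then $N-1\le D(N)\le KN$.
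\item If $X$ has no such family but has a monotone basis, then $D(N)/N\to\infty$ and $D(N)\le KN^{n-1}$.
\item If $X$ has no monotone basis, then $c^N\le D(N)\le K^N$ for all large $N$.
\end{enumerate}
\end{theorem}

The large equilibria of the third case need not be saddle points.

\begin{theorem}\label{ground}
Suppose that $X$ has no monotone basis. For all large $N$, there are a connected graph on $N$ vertices with maximum degree at most $\Delta$, and $C^\infty$ attraction/repulsion functions $g_{ij}$ with one zero each, such that:
\begin{enumerate}
\item $\Psi$ attains its minimum, and every global minimizer $p$ has $\phi(p)\ge c^N$;
\item for a nonempty open set of initial conditions with $\phi(p(0))<1$, we have $\phi(p(t))\ge c^N$ for all large $t$.
\end{enumerate}
\end{theorem}

Under a stronger assumption on the norm, neither a special graph nor edge-dependent interactions are needed for exponential size.

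\begin{theorem}\label{identical}
Suppose that $X$ has no contractive hyperplane. There is a $C^\infty$ attraction/repulsion function $g$ with the following property. For all large $N$, system~\eqref{model} on the complete graph, with every $g_{ij}$ equal to $g$, has an equilibrium of diameter at least $c^N$ that is a strict local minimizer of $\Psi$ modulo $\Gamma$.
\end{theorem}

The first case of Theorem~\ref{main} contains all regular planar norms, and all regular norms invariant under sign changes of the coordinates. The other two cases occur arbitrarily close to the Euclidean norm.

\begin{pro}\label{examples}
For every homogeneous sextic polynomial $P$ close enough to $|z|^6$, the function $P^{1/6}$ is a regular norm.
\begin{enumerate}
\item If $n\ge3$, then for almost every such $P$ there is no contractive hyperplane.
\item If $n=3$, then for almost every such $P$ among those even in $z_3$, the only contractive plane is $\{z_3=0\}$. These norms belong to the second case of Theorem~\ref{main}.
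\end{enumerate}
\end{pro}

The proof is a dimension count, given in Appendix~B.

\section{Barycentric Sequences and Locked Frameworks}
We borrow the language of tensegrities~\cite{RW}. A bar will later be an interaction that can push as well as pull, so it has to be short. A cable only pulls, and may be long.

\begin{Definition}[Locked frameworks]
Let $(G,q)$ be a framework with $G$ connected and with edge lengths $l_{ij}:=\|q_i-q_j\|$. Let each edge be labeled a {\bf bar} or a {\bf cable}, with $l_{ij}\le1/2$ for all bars. The framework is {\bf locked} if every $p\in X^N$ with $d_{ij}=l_{ij}$ on the bars and $d_{ij}\le l_{ij}$ on the cables belongs to $\Gamma q$.
\end{Definition}

\begin{theorem}[Large locked frameworks]\label{locked}
\leavevmode
\begin{enumerate}
\item Suppose that $X$ does not have $n$ contractive hyperplanes with intersection $\{0\}$. For each $L>0$ and all large $N$, there is a locked framework with $N$ vertices and diameter at least $LN$.
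\item Suppose that $X$ has no monotone basis. For some $c>1$ and all large $N$, there is a locked framework with $N$ vertices and diameter at least $c^N$. Its degrees are bounded above, and its edge lengths are bounded away from zero, independently of $N$.
\end{enumerate}
\end{theorem}

The next two subsections supply the cables and the bars, respectively.

\subsection{Barycentric sequences}
A point $y$ is a {\bf barycenter} of a set $S\subset X$ if
\begin{equation}\label{bary}
\sum_k w_k\,J(y-s_k)=0
\end{equation}
for finitely many {\bf anchors} $s_k\in S$ and weights $w_k>0$ with sum $1$. By Carath\'eodory's theorem, $n+1$ anchors suffice. Equation~\eqref{bary} says that $y$ is the unique minimizer of $\sum_kw_kF(\,\cdot-s_k)$. Consequently,
\begin{equation}\label{pin}
\|y'-s_k\|\le\|y-s_k\|\ \text{ for all }k\quad\Longrightarrow\quad y'=y .
\end{equation}

A {\bf barycentric sequence} over $S$ is a finite sequence $a_1,\ldots,a_m$ in which each $a_j$ is a barycenter of $S\cup\{a_1,\ldots,a_{j-1}\}$. Let $\widehat S$ be the set of points that occur in such sequences. By concatenation, $\widehat S$ is the smallest set that contains $S$ and all of its own barycenters. It is convex, since every point of a segment is a barycenter of the endpoints. These notions commute with translations and dilations.

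The link between such sets and norm-one projections is classical; see~\cite{BM,Gruber,DE}. We prove the form that we need.

\begin{pro}\label{hull}
Let $T$ be an affine basis of $X$. The closure of $\widehat T$ is an intersection of half-spaces bounded by translates of contractive hyperplanes. In particular, $\widehat T$ is unbounded unless $X$ has $n$ contractive hyperplanes with intersection $\{0\}$, and $\widehat T=X$ if $X$ has no contractive hyperplane.
\end{pro}

\begin{proof}
A closed convex set with nonempty interior is the intersection of its tangent half-spaces, that is, of those half-spaces which are the only supporting half-space at some boundary point~\cite[Theorem~18.8]{Rock}. Consider such a point of the closure of $\widehat T$. Translate it to the origin, and write the half-space as $\{\xi\le0\}$ with $\xi$ linear. By uniqueness, the interior of $\widehat T$ generates the whole cone $\{\xi<0\}$. So if $\xi(x)<0$, then $tx\in\widehat T$ for all small $t>0$.

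Suppose that a convex combination $\sum_kw_kJz_k$ vanishes, with all $\xi(z_k)>0$. Choose $y$ with $0<\xi(y)<\min_k\xi(z_k)$. For small $t>0$, the points $t(y-z_k)$ lie in $\widehat T$ and have $ty$ as a barycenter. Then $ty\in\widehat T$, which contradicts $\xi(ty)>0$.

Hence the convex hull of $J(\{\xi>0\})$ misses the origin. By separation, there is $u\ne0$ with $\ip{Jz}{u}\ge0$ whenever $\xi(z)>0$. Since $J$ is continuous and odd, $\ip{Jh}{u}=0$ on $\ker\xi$. Thus $\ker\xi$ is contractive.

If no $n$ contractive hyperplanes intersect in $\{0\}$, then all of them contain a common line, and $\widehat T$ is unbounded. If there are none, then $\widehat T$ is convex and dense, so it equals $X$.
\end{proof}

\begin{lem}[Doubling]\label{double}
If $X$ has no monotone basis, there is a finite set $T$ with $|T|\ge2$, $T\cap2T=\varnothing$ and $2T\subset\widehat T$. Here $2T:=\{2x\mid x\in T\}$.
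\end{lem}

\begin{proof}
Starting from $X$, pass to a contractive hyperplane of the current subspace for as long as possible. The process stops at a subspace $Y\ne\{0\}$ with no contractive hyperplane, and necessarily $\dim Y\ge3$. Composing the projections gives a projection $\Pi:X\to Y$ of norm one. For $s\in Y$ we have $F(\Pi y-s)\le F(y-s)$. So a barycenter computed in $Y$, for the restricted norm, is also a barycenter in $X$. The restricted norm is regular. Take any affine basis $T$ of $Y$ with $T\cap2T=\varnothing$. Proposition~\ref{hull}, applied in $Y$, gives $\widehat T\supset Y\supset2T$.
\end{proof}

\subsection{Rigid sets}\label{ssec:rigid}
A {\bf flex} of $S\subset X$ is a map $v:S\to X$ with $\ip{J(x-y)}{v(x)-v(y)}=0$ for all $x,y\in S$. The Lie algebra of $\Gamma$ consists of affine vector fields. Their restrictions to $S$ are flexes, called {\it trivial}. We call a finite, affinely spanning set $C$ {\bf rigid} if all its flexes are trivial and every distance-preserving map $C\to X$ extends to an element of $\Gamma$. Translates and dilates of rigid sets are rigid.

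\begin{lem}\label{rigid}
Every finite subset of $X$ is contained in a rigid set.
\end{lem}

This is proved in Appendix~A. We also need a standard local description; compare~\cite{AR,Dewar}. Let $C$ be finite and affinely spanning, with only trivial flexes, and regard it as a configuration. A {\bf slice} is an affine subspace $\Sigma\subset X^{|C|}$ through $C$ that is complementary to the space of flexes. An affine vector field is determined by its values on $C$. Hence, by the inverse function theorem, the map
\begin{equation}\label{slice}
\Gamma\times\Sigma\to X^{|C|},\qquad(\gamma,p)\mapsto\gamma p,
\end{equation}
is a diffeomorphism near $(\mathrm{id},C)$. The flexes form the kernel of the differential at $C$ of the map listing all pairwise distances. So this differential is injective along $\Sigma$.

\subsection{Proof of Theorem~\ref{locked}}\label{ssec:build}
We use one operation repeatedly. Given a locked framework, add a vertex at a barycenter of existing vertices, distinct from its anchors, and join it to these anchors by at most $n+1$ cables. By~\eqref{pin}, the new framework is locked.

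{\it 1). Superlinear size}. Take an affine basis $T=\{0,b_1,\ldots,b_n\}$ and a rigid set $C\supset T+T$. Dilate both so that $C$ has diameter at most $1/2$. For an integer $k\ge1$, place a vertex at each point of the union of the sets
\[
C+jb_i,\qquad 1\le i\le n,\quad 0\le j\le k,
\]
and join two vertices by a bar if they lie in the same one of these sets. A configuration with the same bar lengths is given on each set by an element of $\Gamma$. The sets $C+jb_i$ and $C+(j+1)b_i$ share the affine basis $T+(j+1)b_i$, so all these elements coincide. The framework is therefore locked. It has at most $n(k+1)|C|$ vertices and contains $kT$.

By Proposition~\ref{hull}, some barycentric sequence $a_1,\ldots,a_m$ over $T$ has $\|a_m\|\ge2n|C|L$. Add the points $ka_1,\ldots,ka_m$ in turn, skipping those already present. Given $N$, take $k=\lfloor(N-m)/(n|C|)\rfloor-1$, and reach exactly $N$ vertices by adding points on a segment between two vertices. The diameter is at least $k\|a_m\|$, which exceeds $LN$ for large $N$.

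{\it 2). Exponential size}. Take $T$ from Lemma~\ref{double}, and a barycentric sequence $a_1,\ldots,a_m$ over $T$ that contains $2T$. We may assume that its terms are distinct and lie outside $T$. Choose a rigid set $C\supset T$, and dilate everything so that $C$ has diameter at most $1/2$. Start with a bar between every two points of $C$. We call this the {\bf core}; there will be no other bars.

At stage $k=0,1,2,\ldots$, add new vertices at $2^ka_1,\ldots,2^ka_m$ in turn. Their anchors are earlier vertices of the same stage and vertices at points of $2^kT$. The latter are supplied by stage $k-1$, or by the core if $k=0$. Stop when there are $N$ vertices.

Each vertex serves as an anchor in at most two stages, so the degrees are bounded. The cable lengths of stage $k$ are $2^k$ times those of stage $0$. Finally, the framework contains $2^kT$ for $k=\lfloor(N-|C|)/m\rfloor$. Any $c\in(1,2^{1/m})$ therefore works. \hfill$\blacksquare$

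\section{Analysis and Proofs of the Main Theorems}
Subsection~\ref{ssec:upper} proves the linear and polynomial upper bounds. Subsection~\ref{ssec:lower} turns locked frameworks into potentials, which completes Theorem~\ref{main} and the first part of Theorem~\ref{ground}. Subsection~\ref{ssec:dyn} treats the trajectories, and Subsection~\ref{ssec:id} proves Theorem~\ref{identical}.

\subsection{Linear and polynomial upper bounds}\label{ssec:upper}
The following is Chen's slab argument with an error term. Let $H$ be contractive in $Y$ with direction $u$, and fix a complement $Z$ of $Y$ in $X$. Every $z\in X$ decomposes as $z=h+\xi(z)u+\rho(z)$, with $h\in H$ and $\rho(z)\in Z$.

\begin{lem}\label{gap}
There is a constant $K$, depending only on the norm and this decomposition, such that every equilibrium satisfies
\[
\max_{i,j}\xi(x_j-x_i)\le KN\Bigl(1+\max_{i,j}|\rho(x_j-x_i)|\Bigr).
\]
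\end{lem}

\begin{proof}
If $\xi(z)>0$, then~\eqref{contractive} and~\eqref{J2} give
\[
\ip{Jz}{u}\ge\ip{J(h+\xi(z)u)-Jh}{u}-\Lambda|u|\,|\rho(z)|\ge\mu|u|^2\xi(z)-\Lambda|u|\,|\rho(z)|.
\]
Put $b:=K(1+\max_{i,j}|\rho(x_j-x_i)|)$. If $K$ is large enough, then $\xi(x_j-x_i)>b$ implies both $d_{ij}\ge1$ and $\ip{J(x_j-x_i)}{u}>0$.

Suppose that two consecutive values among the $\xi(x_i)$ differ by more than $b$, and let $A$ be the set of agents below this gap. The forces within $A$ cancel, so
\[
\sum_{i\in A}\ip{\dot x_i}{u}=\sum_{i\in A}\ \sum_{j\in V_i\setminus A}g_{ij}(d_{ij})\ip{J(x_j-x_i)}{u}.
\]
The sum on the right is nonempty and has positive terms, which is impossible at an equilibrium. So each of the at most $N-1$ gaps is at most $b$.
\end{proof}

In the first case of Theorem~\ref{main}, apply the lemma with $Y=X$ to each of the $n$ hyperplanes. Then $\rho=0$, and the $n$ functionals $\xi$ are independent. Hence $D(N)=O(N)$.

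Now let $X_0\subset\cdots\subset X_n$ be as in the definition of a monotone basis, and let $e_k$ be a direction for $X_{k-1}$ in $X_k$. Let $W_k$ be the width of an equilibrium in the $k$th coordinate of the basis $e_1,\ldots,e_n$. The lemma, with $Y=X_k$ and $Z=\operatorname{span}(e_{k+1},\ldots,e_n)$, gives
\[
W_k\le K'N(1+W_{k+1}+\cdots+W_n).
\]
Thus $W_k=O(N^{n-k+1})$. For $k=1$ we can do better. The line $\R e_2$ is contractive in the plane $X_2$, with a direction of the form $e_1+\beta e_2$. The corresponding $\xi$ is the first coordinate, so $W_1\le K''N(1+W_3+\cdots+W_n)=O(N^{n-1})$. Hence $D(N)=O(N^{n-1})$.

\subsection{From locked frameworks to global minimizers}\label{ssec:lower}
Let $(G,q)$ be locked. We assign to it an energy, in the spirit of~\cite{Connelly}. Let $\lambda(s):=(s^{-6}-1)^2$, a shifted Lennard-Jones potential. Fix a convex $C^\infty$ function $\theta_0$ that vanishes on $(-\infty,0]$, is positive elsewhere, and has $\theta_0(1)=1$. Let $\theta$ be a nondecreasing $C^\infty$ function that agrees with $\theta_0$ on $(-\infty,|E|+2]$ and is eventually constant. With $r_{ij}:=\min\{l_{ij},1/2\}$, define
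\[
\Psi_b:=\sum_{\rm bars}\lambda(d_{ij}/l_{ij}),\qquad
\Psi_c:=\sum_{\rm cables}\theta(d_{ij}-l_{ij}),\qquad
\Psi_r:=\sum_{\rm cables}\lambda(d_{ij}/r_{ij}),
\]
and, for $\delta\in(0,1]$ and $\epsilon>0$,
\begin{equation}\label{energy}
\Psi:=\Psi_b+\delta\Psi_c+\epsilon\Psi_r .
\end{equation}
Let $\psi_{ij}(d_{ij})$ be the contribution of an edge to~\eqref{energy}. Then $g_{ij}(d):=\psi_{ij}'(d)/d$ is a $C^\infty$ attraction/repulsion function whose only zero is $r_{ij}$. Up to an additive constant,~\eqref{energy} is the potential~\eqref{potential} of these functions.

\begin{lem}\label{trap}
There is $\eta>0$, independent of $\delta$ and $\epsilon$, such that $\Psi(p)<\delta\eta$ implies $\phi(p)\ge\phi(q)/2$ and $l_{ij}/2\le d_{ij}\le2l_{ij}$ on all edges. If $\epsilon\Psi_r(q)<\delta\eta$, then $\Psi$ attains its minimum, and all minimizers satisfy these inequalities.
\end{lem}

\begin{proof}
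Consider a sequence of configurations along which $\Psi_b+\Psi_c\to0$. Then $d_{ij}\to l_{ij}$ on bars and $\limsup d_{ij}\le l_{ij}$ on cables. Since $G$ is connected, a subsequence converges after translations. The limit lies in $\Gamma q$ because the framework is locked. So there is $\eta>0$ such that $\Psi_b+\Psi_c<\eta$ implies the stated inequalities. The first claim follows from $\Psi\ge\delta(\Psi_b+\Psi_c)$.

If $\Psi(q)=\epsilon\Psi_r(q)<\delta\eta$, then the set $\{\Psi\le\Psi(q)\}\subset P_G$ is nonempty and compact modulo translations. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} and of the first part of Theorem~\ref{ground}]
The upper bounds were obtained in Proposition~\ref{upper} and Subsection~\ref{ssec:upper}. For any $r<1$, a straight path with spacing $r$ is an equilibrium if all $g_{ij}$ vanish at $r$. So $D(N)\ge N-1$. The other lower bounds, and the assertion about global minimizers, follow by applying Lemma~\ref{trap} to the frameworks of Theorem~\ref{locked} and decreasing $c$ slightly.
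\end{proof}

\begin{Remark}\label{LJ}
Suppose that $X$ has no monotone basis, and prescribe any attraction/repulsion function $g$, for instance a Lennard-Jones law. Then exponentially large equilibria exist, for infinitely many $N$, with all $g_{ij}$ positive multiples of $g$.

To see this, take a minimizer as above and put $\omega_{ij}:=g_{ij}(d_{ij})$. Dilate it by a factor independent of $N$ so that all edges are longer than $1$. The equations $\sum_j\omega_{ij}J(x_j-x_i)=0$ still hold, and the $O(N)$ edges with $\omega_{ij}\le0$ have bounded length. Alongside each such edge, add a straight path of $k$ equal edges, where the constant $k$ is so large that $g$ is negative at their length. Give these new edges the coefficient $k(\omega_{ij}-1)$, and the original edge the coefficient $1$. All forces still balance, each coefficient is a positive multiple of the corresponding value of $g$, and there are $O(N)$ agents. We do not claim that these equilibria are stable.
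\end{Remark}

\subsection{Expanding trajectories}\label{ssec:dyn}
\begin{proof}[Proof of the second part of Theorem~\ref{ground}]
Fix $N$ and the exponentially large framework of Subsection~\ref{ssec:build}, with core $C$ and a slice $\Sigma$. We will choose $\delta$ small and then $\epsilon$ small, which is compatible with Lemma~\ref{trap}. Since $\Psi$ decreases along trajectories, it suffices to find an open set of initial conditions of diameter less than $1$ whose trajectories enter $\{\Psi<\delta\eta\}$.

{\it 1). The flow with $\epsilon=0$}. The function $\Psi^0:=\Psi_b+\delta\Psi_c$ is $C^2$ wherever the core agents are distinct. Let $\Omega$ be the nonempty open set defined by $\phi<1$ and $\Psi_b<\delta$. On $\Omega$ we have $\Psi_c\le|E|$. So the gradient trajectories of $\Psi^0$ starting in $\Omega$ satisfy
\begin{equation}\label{apriori}
\Psi_b\le\delta(|E|+1),\qquad\Psi_c\le|E|+1 .
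\end{equation}
As $\theta_0(s)\ge s$ for $s\ge1$, every cable then has $d_{ij}-l_{ij}\le|E|+1$. For small $\delta$, the bar lengths stay in a compact subset of $(0,\infty)$. The centroid is constant. Hence each of these trajectories is precompact in the domain of $\Psi^0$, and accumulates at a critical point $p^*$ of $\Psi^0$ satisfying~\eqref{apriori}.

{\it 2). The energy of $p^*$}. We claim that $\Psi^0(p^*)=O(\delta^2)$ as $\delta\to0$, uniformly over such critical points. By~\eqref{apriori}, the distances within the core of $p^*$ tend to those of $C$. The group $\Gamma$ preserves $\Psi_b$ and $\Psi_c$. By rigidity of $C$, compactness and~\eqref{slice}, we may thus assume that the core of $p^*$ lies in $\Sigma$ and tends to $C$.

Since $\lambda''(1)>0$, the restriction of $\Psi_b$ to $\Sigma$ has a nondegenerate minimum at $C$. Since $\theta'$ is bounded, $|\nabla\Psi_b(p^*)|=\delta|\nabla\Psi_c(p^*)|=O(\delta)$. So the core of $p^*$ is within $O(\delta)$ of $C$, and $\Psi_b(p^*)=O(\delta^2)$.

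Now freeze this core. As a function of the other agents, $\sum_{\rm cables}\theta_0(d_{ij}-l_{ij})$ is convex. It agrees with $\Psi_c$ near $p^*$, so $p^*$ is a critical point of it, and hence a global minimizer. Placing the other agents as in $q$ gives the value $O(\delta)$. Thus $\Psi_c(p^*)=O(\delta)$, and the claim follows. Fix $\delta$ so small that $\Psi^0(p^*)<\delta\eta$ for all such $p^*$.

{\it 3). Restoring the repulsion}. The configurations with a collision form a finite union of subspaces of codimension $n\ge2$. The flow of $\Psi^0$ is $C^1$. So the initial conditions whose trajectories meet this union lie in finitely many $C^1$ images of manifolds of dimension $nN-n+1<nN$, and form a null set. Choose $p^0\in\Omega$ outside it. Its trajectory stays in $P_G$, and $\Psi^0<\delta\eta$ at some time $t_0$.

By continuous dependence on $[0,t_0]$, if $\epsilon$ is small, the trajectory of~\eqref{model} from $p^0$ has $\Psi(p(t_0))<\delta\eta$. The same then holds for all initial conditions near $p^0$.
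\end{proof}

\subsection{Identical agents}\label{ssec:id}
Assume now that $X$ has no contractive hyperplane. We will add agents one at a time, altering $g$ only near the new distances. Each addition displaces the earlier agents slightly, so we need a version of the doubling construction that survives perturbation.

Say that a finite set $S$ {\bf surrounds} $y$ if the origin is interior to the convex hull of $\{J(y-s)\mid s\in S\}$. This property persists if $S$ is enlarged, or if $y$ and the points of $S$ are moved slightly. It implies~\eqref{bary} with a positive weight on every point of $S$.

\begin{lem}\label{robust}
There are points $q_1,q_2,\ldots$, disjoint open balls $U_i$ with centers $q_i$ and radii at most $1$, and numbers $N_0$ and $c>1$, such that:
\begin{enumerate}
\item $C:=\{q_1,\ldots,q_{N_0}\}$ is rigid and has diameter at most $1/2$;
\item if $i>N_0$ and $x_j\in U_j$ for all $j\le i$, then $\{x_1,\ldots,x_{i-1}\}$ surrounds $x_i$;
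\item $\min_{j<i}\|q_i-q_j\|\to\infty$, and $\phi(q_1,\ldots,q_N)\ge c^N$ for large $N$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $T$ be the preimage under $-J$ of the vertex set of a simplex with the origin in its interior. Then $T$ surrounds $0$, and $0\notin T$. Call a sequence $a_1,\ldots,a_m$ {\it strict} if $T\cup\{a_1,\ldots,a_{j-1}\}$ surrounds $a_j$ for each $j$. The set $U$ of points that occur in strict sequences is open and nonempty.

Suppose that~\eqref{bary} holds with anchors $s_k\in U$. As $s_1$ ranges over a small neighborhood in $U$, the left side of~\eqref{bary} covers a neighborhood of the origin, because $J$ is a homeomorphism. So a finite subset of $U$ surrounds $y$, and $y\in U$ by concatenation. Thus $U$ contains its own barycenters. It also contains an affine basis, so $U=X$ by Proposition~\ref{hull}.

Take a strict sequence $a_1,\ldots,a_m$ containing $2T$. If a term is zero, perturb it slightly. Choose a rigid set $C\supset T$, and dilate everything so that $C$ has diameter at most $1/2$. Let $(q_i)$ list the points of $C$, followed by
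\[
a_1,\ldots,a_m,\ 2a_1,\ldots,2a_m,\ 4a_1,\ldots,4a_m,\ \ldots,
\]
with repetitions omitted. Each listed point $2^ka_j$ is surrounded by $2^k(T\cup\{a_1,\ldots,a_{j-1}\})$, whose points are listed earlier. Since the $a_j$ and the points of $T$ are nonzero, each $q_i$ takes part in only finitely many of these open conditions.

The nonzero numbers among $\|a_j-2^{-r}a_{j'}\|$, for integers $r\ge0$, are bounded away from zero, since they come from finitely many sequences with positive limits. So, for large $k$, a listed point $2^ka_j$ is at distance at least a constant times $2^k$ from all its predecessors. The first $|C|+km$ points include $2^kT$. This proves the third property, and sufficiently small balls $U_i$ are disjoint and satisfy the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{identical}]
Let $\Sigma$ be a slice for $C$, and put $\Sigma_N:=\Sigma\times X^{N-N_0}$. Shrink $U_1,\ldots,U_{N_0}$ so that~\eqref{slice} is a local diffeomorphism at $(\mathrm{id},p)$ for every $p\in\Sigma\cap(U_1\times\cdots\times U_{N_0})$.

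Call $p\in\Sigma_N\cap(U_1\times\cdots\times U_N)$ {\it good} for a function $g$ if the potential of the complete graph with all $g_{ij}=g$, restricted to $\Sigma_N$, has a critical point with positive definite Hessian at $p$. Every configuration near $p$ is an isometric image of a point of $\Sigma_N$ near $p$. So a good configuration is a strict local minimizer modulo $\Gamma$, and in particular an equilibrium. Goodness depends only on the values of $g$ near the pairwise distances of $p$.

For $N\ge N_0$, we construct $C^\infty$ attraction/repulsion functions $g_N$ and configurations $p^N$ good for $g_N$. To begin, let $p^{N_0}=C$, and let $g_{N_0}$ vanish with positive derivative at every distance that occurs in $C$. Then $C$ is good, because the differential of the distances is injective along $\Sigma$.

Suppose that $g_N$ and $p^N=(x_1^N,\ldots,x_N^N)$ are given, and let $\Psi_N$ be the corresponding potential. Let $\mathcal D_N$ be the finite set of all pairwise distances in $p^{N_0},\ldots,p^N$. Choose $y\in U_{N+1}$ such that the numbers $l_i:=\|y-x^N_i\|$ are distinct and lie outside $\mathcal D_N$. This is possible because spheres and bisectors are closed and nowhere dense. Indeed, the distances to two distinct points have equal gradients only on the line through these points, so they cannot agree on an open set. By Lemma~\ref{robust}, there are $w_1,\ldots,w_N>0$ with $\sum_iw_iJ(y-x^N_i)=0$.

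Take $C^\infty$ functions $0\le\chi_i\le1$, equal to $1$ near $l_i$, with disjoint compact supports in $(l_i/2,2l_i)\setminus\mathcal D_N$. Put
\[
g_{N+1}:=\Bigl(1-\sum_i\chi_i\Bigr)g_N+\epsilon\sum_iw_i\chi_i .
\]
For small $\epsilon>0$, we have $0<g_{N+1}\le g_N$ on $[1,\infty)$. On a neighborhood of $(p^N,y)$ that does not depend on $\epsilon$, the new potential is, up to a constant,
\[
\Psi_N(p)+\epsilon W(p,x),\qquad W(p,x):=\sum_{i=1}^Nw_iF(x-x_i).
\]
Its critical points on $\Sigma_N\times X$ are the solutions of
\[
\nabla_p\Psi_N+\epsilon\nabla_pW=0,\qquad\nabla_xW=0,
\]
where $\nabla_p$ is taken along $\Sigma_N$. At $\epsilon=0$, the point $(p^N,y)$ solves these equations. Their Jacobian there is block triangular, with positive definite diagonal blocks $\nabla_p^2\Psi_N$ and $\nabla_x^2W$. The implicit function theorem gives a solution $p^{N+1}$ that tends to $(p^N,y)$ as $\epsilon\to0$. The Hessian at this solution is
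\[
\begin{pmatrix}\nabla_p^2\Psi_N(p^N)+o(1)&O(\epsilon)\\ O(\epsilon)&\epsilon\bigl(\nabla_x^2W(p^N,y)+o(1)\bigr)\end{pmatrix}.
\]
It is positive definite for small $\epsilon>0$, by taking the Schur complement. Fix such an $\epsilon$ for which $p^{N+1}$ also lies in $U_1\times\cdots\times U_{N+1}$. This completes the induction.

By the third property in Lemma~\ref{robust}, the supports of the modifications move to infinity. So on each interval $(0,R]$ the sequence $g_N$ is eventually constant, and its limit $g$ is $C^\infty$. We have $g=g_{N_0}$ near $0$, and $0<g\le g_{N_0}$ on $[1,\infty)$. Hence $g$ is an attraction/repulsion function. Also $g=g_N$ near $\mathcal D_N$, so every $p^N$ is good for $g$. Finally, $\phi(p^N)\ge c^N-2$ for large $N$, and we decrease $c$ slightly.
\end{proof}

\section{Conclusions}
The two conclusions of Chen's theorem respond differently to a change of norm. Boundedness of trajectories holds for every regular norm. The linear bound on equilibria holds exactly when there are $n$ independent contractive hyperplanes, and a subexponential bound holds exactly when there is a monotone basis. Without one, the exponential order in Proposition~\ref{upper} is attained both by global minimizers and by trajectories starting at unit size.

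Three questions remain open. We have not determined the order of $D(N)$ in the intermediate regime. Our base $c$ is not explicit, and it would be useful to know how it depends on the distance to the Euclidean norm. Finally, our stable examples use interaction functions designed for the purpose. For a prescribed law, Remark~\ref{LJ} gives large equilibria only with edge weights, and says nothing about their stability.

\section*{Appendix A}
\begin{proof}[Proof of Lemma~\ref{rigid}]
Let $B$ be a finite, affinely spanning set that contains $0$ and is such that every Euclidean unit vector $u$ has some $b\in B$ with $|b-u|<\mu/\Lambda$. For this $b$ and every $y\in X$, inequalities~\eqref{J2} give
\begin{equation}\label{net}
\ip{Jy-J(y-b)}{u}\ge\ip{Jy-J(y-u)}{u}-\Lambda|b-u|>0 .
\end{equation}
So for every $y$, the vectors $J(y-b)$, $b\in B$, span $\R^n$. It follows that a flex of any set containing $B$ is determined by its values on $B$.

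{\it 1). Flexes}. Among the finite sets that contain $B$ and the given set, choose $C_0$ with a space of flexes of least dimension. Restriction of flexes from a larger finite set to $C_0$ is injective, and hence bijective. Therefore every flex of $C_0$ extends uniquely to a flex $v$ of all of $X$.

Given $y$, choose $b_1,\ldots,b_n\in B$ such that the $J(y-b_k)$ are independent. In particular, $b_k\ne y$. Near $y$, the value $v(x)$ solves the invertible linear system
\[
\ip{J(x-b_k)}{v(x)}=\ip{J(x-b_k)}{v(b_k)},\qquad k=1,\ldots,n,
\]
whose coefficients are $C^1$. So $v$ is $C^1$. Differentiating the flex condition gives $\ip{Jz}{Dv(x)z}=0$ for all $x$ and $z$. This means that $Dv(x)$ generates a one-parameter group of linear isometries.

The linear isometries form a compact group, so they preserve some inner product $(\cdot,\cdot)$. Every $Dv(x)$ is skew for it. Integrating along segments gives $(v(x)-v(y),x-y)=0$. For $\tilde v:=v-v(0)$, this yields $(\tilde v(x),x)=0$ and then $(\tilde v(x),y)=-(x,\tilde v(y))$, so $\tilde v$ is linear. Thus $v$ is trivial. It follows that $C_0$, and every finite set containing it, has only trivial flexes.

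{\it 2). Distance-preserving maps}. By Subsection~\ref{ssec:rigid}, the pairwise distances are injective on a slice near $C_0$. Together with~\eqref{slice}, this shows that a configuration close to $C_0$ with the same distances lies in $\Gamma C_0$.

Let $C_0\subset C_1\subset\cdots$ be finite sets with dense union. Suppose that for every $k$ there is a distance-preserving map $f_k:C_k\to X$ whose restriction to $C_0$ does not extend to an element of $\Gamma$. Normalize by $f_k(0)=0$. A diagonal subsequence converges pointwise on the union, and the limit extends to a distance-preserving map $f:X\to X$. By strict convexity, $f$ preserves midpoints, so it is linear and belongs to $\Gamma$. Along the subsequence, the configurations $f^{-1}f_k(C_0)$ tend to $C_0$ and have the same distances. They eventually lie in $\Gamma C_0$, a contradiction.

So there is $C=C_k$ such that every distance-preserving map $f:C\to X$ fixes $C_0$ pointwise after composition with an element of $\Gamma$. Suppose that it then sends some $y\in C$ to $y+su$, with $s>0$ and $|u|=1$. Take $b$ as in~\eqref{net}. The points $y$ and $y+su$ have the same distance to $0$, and the same distance to $b$. Therefore
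\[
\int_0^s\ip{J(y+tu)-J(y+tu-b)}{u}\,dt=0,
\]
which contradicts~\eqref{net}. Hence $f$ fixes $C$ pointwise, and $C$ is rigid.
\end{proof}

\section*{Appendix B}
\begin{proof}[Proof of Proposition~\ref{examples}]
The function $P^{1/3}$ is even, homogeneous of degree two, and $C^2$-close to $|z|^2$ near the unit sphere. So $P^{1/6}$ is a regular norm. For $z\ne0$, the vector $Jz$ is a positive multiple of $\nabla P(z)$. Hence $H=\ker\xi$ is contractive with direction $u\notin H$ exactly when
\begin{equation}\label{polar}
\partial_uP|_H=0 .
\end{equation}
Suppose that $(H,\R u)$ ranges over a semialgebraic family of dimension $k$, and that each member imposes more than $k$ independent linear conditions~\eqref{polar} on a given vector space of sextics. Then the solutions $(H,\R u,P)$ form a semialgebraic set of smaller dimension than that vector space. So almost no $P$ satisfies~\eqref{polar} for any member of the family.

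{\it 1). All sextics}. Taking $P=\xi Q$ with $Q$ quintic gives $\partial_uP|_H=\xi(u)Q|_H$. So~\eqref{polar} imposes $\binom{n+3}{5}$ independent conditions. For $n\ge3$, this exceeds $2n-2$, the dimension of the family of all pairs $(H,\R u)$.

{\it 2). Sextics even in $z_3$}. Let $e_3:=(0,0,1)$. The plane $H_0:=\{z_3=0\}$ is contractive with direction $e_3$.

Suppose that $H\ne H_0$ and $e_3\notin H$. Let $\xi'$ be $\xi$ composed with the reflection in $H_0$; then $\xi'|_H\ne0$. For every quartic form $Q(z_1,z_2)$, the sextic $P=\xi\xi'Q$ is even in $z_3$, and $\partial_uP|_H=\xi(u)(\xi'Q)|_H$. Restriction of such $Q$ to $H$ is injective. So there are at least five conditions, while the family has dimension four.

Suppose instead that $e_3\in H$. Taking the part of~\eqref{polar} that is even in $z_3$, we may replace $u$ by its component in $H_0$. The pairs $(H,\R u)$ then form a family of dimension two. The sextics $\xi Q$, with $Q$ quintic and even in $z_3$, show that there are at least three conditions.

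Thus $H_0$ is the only contractive plane for almost every such $P$. Every line in $H_0$ is contractive in $H_0$, so $X$ has a monotone basis.
\end{proof}

\end{document}
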